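# The optimal time-uniform error of genetic particle approximations under the mixing condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – We study the $N$-particle genetic algorithm with multinomial selection that approximates a Feynman–Kac flow. Assume that the mutation kernels have densities between $\varepsilon$ and $1/\varepsilon$ with respect to reference probability measures, and that the fitness functions lie between $1/a$ and $a$. We prove that, uniformly in time, the error on a bounded test function is $O(a\,\varepsilon^{-3/2}N^{-1/2})$, with Gaussian tails and a universal constant. The classical argument gives $O(a^2\varepsilon^{-4}N^{-1/2})$.

The new bound is optimal in all three parameters. When $a$ is bounded away from $1$ and $\varepsilon$ is small, the worst error over time-inhomogeneous models is of order $\min(1,a\,\varepsilon^{-3/2}N^{-1/2})$ for every $N$.

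*Keywords:* Interacting particle systems; Feynman–Kac formulae; Genetic algorithms; Nonlinear filtering; Uniform convergence

*AMS classification:* 65C35; 60G35; 60E15; 93E11

## 1. Introduction

Let $(E,\mathcal E)$ be a measurable space and $\pi_0$ a probability measure on $E$. For $n\ge1$, let $K_n$ be a Markov kernel and $g_n$ a bounded, strictly positive measurable function. We consider the flow

$$\pi_n=\phi_n(\pi_{n-1}),\qquad \phi_n(\pi)=\psi_n(\pi)K_n,\qquad \psi_n(\pi)(f)=\frac{\pi(g_nf)}{\pi(g_n)}.\tag{1}$$

In nonlinear filtering, $K_n$ is the transition of the signal and $g_n$ is the likelihood of an observation. In genetics, (1) describes an infinite population with mutations $K_n$ and fitness functions $g_n$.

The associated particle system $\xi_n=(\xi_n^1,\dots,\xi_n^N)$ is defined as follows. Given the past, the particles of generation $n$ are independent with common law $\nu_n$, where

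$$\nu_0=\pi_0,\qquad \nu_n=\phi_n(\pi^N_{n-1}),\qquad \pi_n^N=\frac1N\sum_{i=1}^N\delta_{\xi_n^i}.\tag{2}$$

Del Moral and Guionnet [5, Theorem 3.1] proved that $\pi_n^N$ converges to $\pi_n$ uniformly in time when (1) is stable and

**(G)** $1/a\le g_n\le a$ for all $n\ge1$.

Their basic sufficient condition for stability is the mixing condition

**(B)** There are probability measures $\lambda_n$ such that $\varepsilon\lambda_n\le K_n(x,\cdot)\le\varepsilon^{-1}\lambda_n$ for all $n\ge1$ and $x\in E$.

Under (B) and (G), their error bound is of order $N^{-\alpha/2}$ with $\alpha\approx\varepsilon^2/(1+2\log a)$ for small $\varepsilon$.

We recall what has been proved since. Del Moral and Miclo [6] obtained the rate $N^{-1/2}$; see also [2, 12]. Time-uniform concentration inequalities are given in [7]. These results rest on two properties of the semigroup of (1). First, the fitness accumulated between times $p$ and $n$ varies by a factor of at most $a^2\varepsilon^{-2}$ over $E$. Second, the Dobrushin coefficient between these times is at most $(1-\varepsilon^2)^{n-p}$. Summing their product over $p$ bounds the error by a multiple of $a^2\varepsilon^{-4}N^{-1/2}$, which is informative only when $N\gg a^4\varepsilon^{-8}$. Even for the limiting variance in the central limit theorem, these two properties give $a^2\varepsilon^{-4}$.

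Much later work aims at weaker hypotheses. It covers time averages [14], asymptotic variances [9, 15], continuous time [10], and homogeneous models under Lyapunov conditions [4]. To our knowledge, the correct size of the error under (B) and (G) has not been determined. The question matters because $\varepsilon$ is usually very small, so that its exponent decides how many particles are needed.

We answer it with the following two theorems.

**THEOREM 1.1.** – *Assume* (B) *and* (G), *and put $\theta=a^2\varepsilon^{-3}/N$. There is a universal constant $C$ such that, for all $n\ge0$, $N\ge1$, $r\ge1$, $t\ge0$ and measurable $f:E\to[0,1]$,*

$$E\big(|\pi_n^Nf-\pi_nf|^r\big)^{1/r}\le C\sqrt{r\theta},\qquad \big|E(\pi_n^Nf)-\pi_nf\big|\le C\theta,$$

$$P\big(|\pi_n^Nf-\pi_nf|\ge t\big)\le C\exp\big(-t^2/(C\theta)\big).$$

Let $\mathrm{Err}(\varepsilon,a,N)$ be the supremum of $E|\pi_n^Nf-\pi_nf|$ over all models satisfying (B) and (G), all $n\ge0$ and all measurable $f:E\to[0,1]$.

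**THEOREM 1.2.** – *For each $a_0>1$ there are $c,\varepsilon_0>0$ such that, for all $a\ge a_0$, $\varepsilon\le\varepsilon_0$ and $N\ge1$,*

$$c\,\min\Big(1,\frac{a}{\varepsilon^{3/2}\sqrt N}\Big)\le \mathrm{Err}(\varepsilon,a,N)\le C\min\Big(1,\frac{a}{\varepsilon^{3/2}\sqrt N}\Big),$$

*where $C$ is universal. The lower bound is attained by models with at most eight states, a fixed mutation kernel and periodic fitness functions.*

In this range, therefore, a population of order $a^2\varepsilon^{-3}$ is necessary and sufficient for a fixed small error in the worst case. For fixed $a$, this is much larger than the forgetting time $\varepsilon^{-2}$ of the flow.

The upper bound holds under weaker assumptions, which do not require $g_n$ to be bounded below (Theorem 3.3). It also extends to kernels that mix only after several steps (Theorem 3.6). We prove optimality only for one-step mixing, and our example uses a time-dependent fitness.

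The reason for the gain is that the two classical estimates cannot be sharp together. If the accumulated fitness exceeds its mean by a factor $M\le\varepsilon^{-2}$, the sampling variance is amplified by at most $M$. We show that at such a step the flow forgets, in the sense of variances, at a rate of at least $\varepsilon^2\sqrt M$. The ratio of the two effects is at most $\sqrt M\varepsilon^{-2}\le\varepsilon^{-3}$.

We use the semigroup decomposition of the error from [5]. Exponential estimates along this decomposition appear in [7, 10]. Summing local variances by the law of total variance is a device known from the sample complexity of Markov decision processes [1]. The new ingredients are the inequality of Lemma 2.1, the use of a conditional standard deviation as a Lyapunov function for the particles, and the example of Section 4.

### 1.1. Notations and terminology

All functions are measurable, and $\|\cdot\|$ is the supremum norm. We write $\phi_{n/p}=\phi_n\circ\dots\circ\phi_{p+1}$, with $\phi_{p/p}$ the identity, and set $K_0(x,\cdot)=\pi_0$. We put $\mathcal F_p=\sigma(\xi_0,\dots,\xi_{p-1})$, so that $\nu_p$ is $\mathcal F_p$-measurable. Unless stated otherwise, $C$ is a universal constant which may change from line to line.

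We work under the following condition.

**(H)** There are $\delta\in(0,1]$ and $\kappa\ge1$ such that, for all $n\ge0$ and $x,y\in E$,

$$K_{n+1}(x,\cdot)\ge\delta K_{n+1}(y,\cdot),\qquad \|g_{n+1}\|\le\kappa\,(K_ng_{n+1})(x).$$

Conditions (B) and (G) imply (H) with $\delta=\varepsilon^2$ and $\kappa=a^2$.

Section 2 treats the limiting system. The upper bounds are proved in Section 3 and the lower bound in Section 4.

## 2. Variance estimates for the limiting system

### 2.1. Dynamical structure

Fix a horizon $n$, a bounded function $\varphi>0$ and a function $f:E\to[0,1]$. Set $G_n=\varphi$ and $F_n=f$. For $p<n$, define backwards

$$H_p=K_{p+1}G_{p+1},\qquad G_p=g_{p+1}H_p,$$

$$S_p(x,dy)=\frac{K_{p+1}(x,dy)G_{p+1}(y)}{H_p(x)},\qquad F_p=S_pF_{p+1}.$$

For $\varphi=1$ these are the objects of [5, Lemma 2.1]. Each $S_p$ is a Markov kernel and $0\le F_p\le1$. For a probability measure $\mu$, put

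$$\Psi_p(\mu)(dx)=\frac{G_p(x)\mu(dx)}{\mu(G_p)},\qquad z_p(\mu)=\Psi_p(\mu)(F_p),\qquad V_p(\mu)=\mathrm{Var}_{\Psi_p(\mu)}(F_p).$$

For $p<r\le n$, let

$$\sigma^2_{p,r}=S_p\cdots S_{r-1}(F_r^2)-F_p^2 .$$

This is the variance of $F_r$ under $S_p\cdots S_{r-1}(x,\cdot)$. It lies in $[0,1/4]$, and it is nondecreasing in $r$ by Jensen's inequality.

The definitions give $\Psi_{p+1}(\phi_{p+1}(\mu))=\Psi_p(\mu)S_p$. Hence, by the law of total variance,

$$z_r(\phi_{r/p}(\mu))=z_p(\mu),\qquad V_r(\phi_{r/p}(\mu))=V_p(\mu)+\Psi_p(\mu)(\sigma^2_{p,r}).\tag{3}$$

Thus the flow preserves the mean and increases the variance, which never exceeds $1/4$.

### 2.2. A variance inequality

The next lemma bounds the increase in (3) from below.

**LEMMA 2.1.** – *Let $Q$ be a finite positive kernel with $H=Q1>0$ and $Q(x,\cdot)\ge\delta Q(y,\cdot)$ for all $x,y$. For a bounded function $F'$, put*

$$F=\frac{QF'}{H},\qquad \sigma^2=\frac{Q(F'^2)}{H}-F^2 .$$

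*For a probability measure $\rho$, put $h=H/\rho(H)$, $M=\|h\|$ and*

$$z=\rho(hF),\qquad V=\rho\big(h(F-z)^2\big),\qquad \ell=\rho(h\sigma^2).$$

*Then $\delta\le h\le1/\delta$ and $\ell\ge\delta\sqrt M\,V$. Moreover,*

$$M(V+\ell)\le2\delta^{-3/2}\ell,\qquad h\,\big[(F-z)^2+\sigma^2\big]\le4\delta^{-3/2}\ell .\tag{4}$$

*Proof.* – Integrating $h(x)\ge\delta h(y)$ against $\rho$ in either variable gives $\delta\le h\le1/\delta$. For all $x,y$,

$$h(x)\sigma^2(x)=\frac{1}{\rho(H)}\int Q(x,du)\big(F'(u)-F(x)\big)^2\ge\delta h(y)\Big[\sigma^2(y)+\big(F(y)-F(x)\big)^2\Big].$$

Let $\bar z=\rho(F)$ and $\bar V=\rho((F-\bar z)^2)$. Integrating in $x$ against $\rho$, we obtain

$$h(y)\Big[\sigma^2(y)+(F(y)-\bar z)^2+\bar V\Big]\le\ell/\delta\qquad\text{for all }y.\tag{5}$$

In particular $\bar V\le\ell/(\delta M)$. Since $\rho(h)=1$, (5) also gives $\rho(h^2(F-\bar z)^2)\le\ell/\delta$. By the Cauchy–Schwarz inequality,

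$$V+(z-\bar z)^2=\rho\big(h(F-\bar z)^2\big)\le\rho\big(h^2(F-\bar z)^2\big)^{1/2}\,\bar V^{1/2}\le\frac{\ell}{\delta\sqrt M}.\tag{6}$$

This proves $\ell\ge\delta\sqrt M V$. The first inequality in (4) follows because $M\le1/\delta$. Finally, (5) and (6) give

$$h\big[(F-z)^2+\sigma^2\big]\le\frac{2\ell}{\delta}+2M(z-\bar z)^2\le\frac{2\ell}{\delta}\big(1+\sqrt M\big)\le4\delta^{-3/2}\ell.\qquad\square$$

## 3. Uniform convergence of the genetic algorithm

### 3.1. A sampling lemma

We now measure the effect of one sampling step on a weighted mean and a weighted standard deviation.

Let $\nu$ be a probability measure and $w>0$ a function with $\nu(w)=1$. Let $F:E\to[0,1]$ and $\varsigma:E\to[0,1/4]$. For a probability measure $\mu$, put

$$z(\mu)=\frac{\mu(wF)}{\mu(w)},\qquad T(\mu)=\frac{\mu\big(w[(F-z(\mu))^2+\varsigma]\big)}{\mu(w)}\le\frac12 .$$

Write $z=z(\nu)$, $T=T(\nu)$ and $q=(F-z)^2+\varsigma$, so that $T=\nu(wq)$.

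**LEMMA 3.1.** – *Suppose that $0<\eta\le\theta\le1$, $0<\ell\le T$ and*

$$w\le N\eta,\qquad \eta T\le2\theta\ell,\qquad wq\le4N\theta\ell,\qquad q\le4(\theta/\eta)^5\ell.\tag{7}$$

*Let $\mu$ be the empirical measure of $N$ independent samples from $\nu$, and put*

$$X=z(\mu)-z,\qquad Y=\sqrt T-\sqrt{T(\mu)},\qquad d=\ell/\sqrt T .$$

*There is a universal constant $C_1\ge1$ such that:*

1. $|EX|+|EY|\le C_1\theta d$;
2. $Ee^{sX+bY}\le\exp\big(C_1\theta(u+u^2)d\big)$ *whenever* $u=|s|+|b|\le1/(32\theta)$;
3. $\mathrm{Var}(X)\ge\dfrac1{2N}\,\nu\big(w^2(F-z)^2\big)-C_1\theta^2d$.

*Proof.* – Put $v=\theta\ell$, so that $v\le v/\sqrt T=\theta d$. Let

$$W=\mu(w),\qquad A=\mu\big(w(F-z)\big),\qquad B=\frac{\mu\big(w(q-T)\big)}{\sqrt T},\qquad R=\frac{|A|+|B|}{W}.$$

Then

$$X=A/W,\qquad T(\mu)+X^2=T+\sqrt T\,B/W.\tag{8}$$

The square root of the last quantity is within $|X|$ of $\sqrt{T(\mu)}$ and within $|B|/W$ of $\sqrt T$. Hence $|X|\le R$ and $|Y|\le R$. Also $|X|,|Y|\le1$.

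*The linear terms.* Each of $A$ and $B$ is a sum of $N$ independent centred variables.

By (7), the summands of $A$ are bounded in modulus by $\eta$, and also by $\sqrt{(w/N)(wq/N)}\le2\sqrt v$. Moreover $EA^2\le\eta T\le2v$.

Again by (7), $w|q-T|/N\le4v$. So the summands of $B$ are bounded in modulus by $4v/\sqrt T\le4\theta\sqrt\ell$, and

$$EB^2\le 4v\,\nu(w|q-T|)/T\le8v.$$

Thus both sums have variance at most $8v$ and summands bounded by $4\min(\theta,\sqrt v)$. Expanding the fourth power, and using $e^x\le1+x+x^2$ for $|x|\le1$, we get

$$EA^4+EB^4\le Cv^2,\qquad \max\big(Ee^{tA},Ee^{tB}\big)\le e^{8t^2v}\quad\text{for }|t|\le\frac1{4\theta}.\tag{9}$$

*The denominator.* The variable $W$ has mean $1$ and is a sum of independent variables with values in $[0,\eta]$. Therefore

$$E(W-1)^2\le\eta,\qquad E(W-1)^4\le4\eta^2,\qquad P(W<1/2)\le e^{-1/(8\eta)},\tag{10}$$

the last inequality being Chernoff's bound.

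On $\{W\ge1/2\}$ we have $R\le2(|A|+|B|)$. Everywhere, the last condition in (7) gives

$$R\le\|q\|^{1/2}+\|q\|/\sqrt T\le6(\theta/\eta)^5\sqrt\ell .$$

Since $\eta^{-20}e^{-1/(8\eta)}$ is bounded, (9) and (10) yield

$$ER^4\le Cv^2+C\theta^{20}\ell^2\le Cv^2.\tag{11}$$

*Proof of 1.* As $EA=0$, we have $EX=E[X(1-W)]$. By (10), (11) and $\eta\le2v/T$,

$$|EX|\le C\sqrt{v\eta}\le Cv/\sqrt T .$$

The same argument bounds $|E(B/W)|$. Inserting $T(\mu)=(\sqrt T-Y)^2$ in (8) gives

$$Y=-\frac{B}{2W}+\frac{X^2+Y^2}{2\sqrt T}.$$

Hence $|EY|\le Cv/\sqrt T$, by (11).

*Proof of 2.* Let $D=sX+bY$, so that $|D|\le u\min(R,1)$. Split according to whether $W\ge1/2$. By (9), (10) and the Cauchy–Schwarz inequality,

$$Ee^{2|D|}\le Ee^{4u(|A|+|B|)}+e^{2u-1/(8\eta)}\le3e^{512u^2v}.$$

Now use $e^D\le1+D+D^2e^{|D|}$, the Cauchy–Schwarz inequality, (11) and assertion 1:

$$Ee^D\le1+Cu\theta d+Cu^2v\,e^{256u^2v}\le\exp\big(C(u+u^2)\theta d\big).$$

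*Proof of 3.* Since $A=X+X(W-1)$, (10) and (11) give

$$\frac1N\nu\big(w^2(F-z)^2\big)=\mathrm{Var}(A)\le2\,\mathrm{Var}(X)+Cv\eta .$$

It remains to note that $v\eta\le\theta^2d$. $\square$

### 3.2. A uniform convergence theorem

Fix $n,\varphi,f$ as in Section 2.1, and abbreviate $z_p=z_p(\nu_p)$ and $V_p=V_p(\nu_p)$. By (3),

$$z_0=\frac{\pi_n(\varphi f)}{\pi_n(\varphi)},\qquad z_n=\frac{\nu_n(\varphi f)}{\nu_n(\varphi)}.$$

**PROPOSITION 3.2.** – *Assume* (H), *and let $\theta\ge\kappa\delta^{-3/2}/N$. For all $p\le n$ and $s\in\mathbb R$,*

$$Ee^{s(z_p-z_0)}\le\exp\big(C\theta(|s|+s^2)\big).\tag{12}$$

*Proof.* – Let $c_0=\min(1/(8C_1),1/64)$. If $\theta(1+|s|)>c_0$, then (12) follows from $|z_p-z_0|\le1$. We therefore assume $\theta(1+|s|)\le c_0$.

Fix $p<n$ and condition on $\mathcal F_p$. Apply Lemma 2.1 with

$$Q(x,dy)=K_{p+1}(x,dy)G_{p+1}(y),\qquad F'=F_{p+1},\qquad \rho=\psi_{p+1}(\nu_p).$$

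Then $h\rho=\Psi_p(\nu_p)$. The quantities $F,\sigma^2,z,V$ of that lemma are $F_p,\sigma^2_{p,p+1},z_p,V_p$.

Next, consider the setting of Lemma 3.1 with

$$\nu=\nu_p,\qquad w=\frac{G_p}{\nu_p(G_p)},\qquad F=F_p,\qquad \varsigma=\sigma^2_{p,p+1},\qquad \eta=\frac{\kappa M}{N}.$$

Here $T=V_p+\ell$. The measure $\nu_p$ is a mixture of the measures $K_p(x,\cdot)$, so (H) gives

$$w=\frac{g_{p+1}}{\nu_p(g_{p+1})}\,h\le\kappa h .$$

The first three conditions in (7) now follow from (4). Since $M\le1/\delta$, we have $\theta/\eta\ge\delta^{-1/2}\ge1$. Since $h\ge\delta$, (4) gives $q\le4\delta^{-5/2}\ell$, which implies the last condition in (7).

If $\ell>0$, Lemma 3.1 therefore applies with $\mu=\pi_p^N$, and we put $d_p=\ell/\sqrt T$. By (3), $z_{p+1}=z(\mu)$ and $V_{p+1}=T(\mu)$. Moreover $\sqrt T-\sqrt{V_p}\ge\ell/(2\sqrt T)$. Thus

$$z_{p+1}-z_p=X,\qquad \sqrt{V_{p+1}}-\sqrt{V_p}\ge\frac{d_p}2-Y.\tag{13}$$

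If $\ell=0$, then $q\equiv0$ by (4). In that case (13) and the three conclusions of Lemma 3.1 hold with $X=Y=d_p=0$.

Choose $b=8C_1\theta(|s|+s^2)$. Then $b\le|s|$, so $u=|s|+b$ satisfies

$$u\le\frac1{32\theta},\qquad C_1\theta(u+u^2)\le\frac b2 .$$

By (13) and assertion 2 of Lemma 3.1,

$$E\Big[\exp\Big(s(z_{p+1}-z_p)-b\big(\sqrt{V_{p+1}}-\sqrt{V_p}\big)\Big)\,\Big|\,\mathcal F_p\Big]\le1 .$$

So $\exp(sz_p-b\sqrt{V_p})$ is a supermartingale. Since $0\le\sqrt{V_p}\le1/2$, we conclude that $Ee^{s(z_p-z_0)}\le e^{b/2}$. $\square$

**THEOREM 3.3.** – *Assume* (H), *and put $\theta=\kappa\delta^{-3/2}/N$. For all $n\ge0$, $f:E\to[0,1]$ and $s\in\mathbb R$,*

$$E\exp\big(s(\pi_n^Nf-\pi_nf)\big)\le\exp\big(C\theta(|s|+s^2)\big).\tag{14}$$

*Consequently, the three estimates of Theorem* 1.1 *hold with this value of $\theta$.*

*Proof.* – Take $\varphi=1$, so that $z_0=\pi_nf$ and $z_n=\nu_nf$. Hoeffding's inequality gives

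$$E\big[e^{s(\pi_n^Nf-\nu_nf)}\mid\mathcal F_n\big]\le e^{s^2/(8N)}.$$

As $1/N\le\theta$, (14) follows from (12).

Letting $s\to0$ from either side gives the bound on the bias. If $\theta\le1$, the inequality $|s|\le1+s^2$ and Chernoff's method give the tail bound. If $\theta>1$, the tail bound is trivial because the error is at most $1$. Integrating the tail bound gives the moments. $\square$

This proves Theorem 1.1. The freedom in the choice of $\varphi$ also yields relative error bounds, whatever the size of the quantity being estimated.

**COROLLARY 3.4.** – *Assume* (H), *and put $\theta=\kappa\delta^{-3/2}/N$. For every bounded $f\ge0$ with $\pi_nf>0$ and every $t\in[0,1]$,*

$$P\Big(\Big|\frac{\nu_nf}{\pi_nf}-1\Big|\ge t\Big)\le C\exp\big(-t^2/(C\theta)\big).$$

*Proof.* – Apply Proposition 3.2 with $\varphi=1+f/\pi_nf$ and the test function $1/\varphi$. Then $z_0=1/2$ and $z_n=(1+\nu_nf/\pi_nf)^{-1}$. The event in question implies $|z_n-z_0|\ge t/6$, and we conclude as in Theorem 3.3. $\square$

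*Remark 3.5.* – The parameters may depend on time. Suppose that generation $p$ has $N_p$ particles, and that (H) holds at index $p$ with constants $\delta_p,\kappa_p$. Step $p$ of the proof uses only $\theta\ge\kappa_p\delta_p^{-3/2}/N_p$. Hence Theorem 3.3 holds with $\theta=\sup_p\kappa_p\delta_p^{-3/2}/N_p$. No asymptotic stability of (1) is needed for this.

### 3.3. Mixing in several steps

The second sufficient condition of [5], called (C) there, asks for mixing only after $m$ steps. With fitness bounds uniform in time, it is a special case of the following hypotheses.

**THEOREM 3.6.** – *Assume* (G), *and suppose that for some $m\ge1$ and $\varepsilon\in(0,1]$,*

$$K_{p+1}\cdots K_{p+m}(x,\cdot)\ge\varepsilon^2K_{p+1}\cdots K_{p+m}(y,\cdot)\qquad\text{for all }p\ge0,\ x,y\in E.$$

*Then* (14) *and the estimates of Theorem* 1.1 *hold with $\theta=m\,a^{3m-1}\varepsilon^{-3}/N$.*

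*Proof.* – We may assume $m\ge2$ and, as before, $\theta(1+|s|)\le c_0$. Take $\varphi=1$. Put $\kappa=a^2$ and $\delta=\varepsilon^2a^{-2(m-1)}$, so that $\theta=m\kappa\delta^{-3/2}/N$.

For $0\le p\le n-m+1$, we replace $V_p$ by

$$U_p=\frac1m\sum_{j=0}^{m-1}V_{p+j}\big(\phi_{p+j/p}(\nu_p)\big)\le\frac14 .$$

Let $p\le n-m$, and condition on $\mathcal F_p$. Viewing functions as multiplication operators, put

$$Q=K_{p+1}\,g_{p+2}K_{p+2}\cdots g_{p+m}K_{p+m}\,G_{p+m}.$$

This kernel satisfies $Q(x,\cdot)\ge\delta Q(y,\cdot)$, $Q1=H_p$ and $Q/H_p=S_p\cdots S_{p+m-1}$. Apply Lemma 2.1 with $F'=F_{p+m}$ and $\rho=\psi_{p+1}(\nu_p)$, and write its quantity $\Psi_p(\nu_p)(\sigma^2_{p,p+m})$ as $m\ell$.

In Lemma 3.1, take $\nu,w,F,\eta$ as in Proposition 3.2, and

$$\varsigma=\frac1m\sum_{j=1}^m\sigma^2_{p,p+j}\le\sigma^2_{p,p+m}.$$

By (3),

$$T=U_p+\ell\le V_p+m\ell,\qquad T(\pi_p^N)=U_{p+1}.$$

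Thus (4) gives $MT\le2m\delta^{-3/2}\ell$ and $hq\le4m\delta^{-3/2}\ell$. Together with $w\le\kappa h$, $h\ge\delta$ and $\theta/\eta\ge m\delta^{-1/2}$, these imply (7). So (13) holds with $U$ in place of $V$. The supermartingale argument then proves (12) at time $\max(n-m+1,0)$.

At most $m-1$ steps remain, namely those with $n-m<p<n$. For these, (G) gives $w\le a^{2(m-1)}$. Apply Lemma 3.1 with

$$\eta=a^{2(m-1)}/N,\qquad \varsigma\equiv1/4,\qquad \ell=1/4,$$

and with $2\eta\le\theta$ in the role of $\theta$. Conditions (7) hold because $1/4\le T\le1/2$ and $q\le5/4$. Assertion 2 with $b=0$ yields

$$E\big[e^{s(z_{p+1}-z_p)}\mid\mathcal F_p\big]\le\exp\big(C\eta(|s|+s^2)\big).$$

Since $m\eta\le\theta$, successive conditioning gives (12) at time $n$. We finish as in Theorem 3.3. $\square$

## 4. Optimality

### 4.1. A lower bound on the mean square error

We first show that the local sampling variances add up, apart from a second-order term.

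**LEMMA 4.1.** – *Assume* (H), *and suppose that $\theta=\kappa\delta^{-3/2}/N\le1/(4C_1)$. Take $\varphi=1$ and put*

$$\Sigma_p=\frac{\nu_p\big(G_p^2(F_p-z_p)^2\big)}{N\,\nu_p(G_p)^2}.$$

*Then*

$$E\big((\pi_n^Nf-\pi_nf)^2\big)\ge\frac14\sum_{p<n}E\Sigma_p-C\theta^2 .$$

*Proof.* – By (13) and assertion 1 of Lemma 3.1,

$$E\big[\sqrt{V_{p+1}}-\sqrt{V_p}\mid\mathcal F_p\big]\ge d_p/4 .$$

As $\sqrt{V_n}\le1/2$, this gives $E[\sum_{p\le j<n}d_j\mid\mathcal F_p]\le2$. Consequently

$$E\sum_{p<n}d_p\le2,\qquad E\Big(\sum_{p<n}d_p\Big)^2\le2\sum_{p<n}E\Big[d_p\sum_{p\le j<n}d_j\Big]\le8 .$$

Write the Doob decomposition $z_n-z_0=\mathcal M+\mathcal D$, where $\mathcal M$ is the martingale part. Assertion 1 gives $|\mathcal D|\le C_1\theta\sum_pd_p$, so $E\mathcal D^2\le C\theta^2$. Assertion 3 gives

$$E\mathcal M^2\ge\frac12\sum_{p<n}E\Sigma_p-C\theta^2.$$

Finally, $E[\pi_n^Nf\mid\mathcal F_n]=z_n$. Hence the mean square error is at least $E(z_n-z_0)^2\ge\frac12E\mathcal M^2-E\mathcal D^2$. $\square$

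### 4.2. A periodic environment

From now on $a_0>1$ is fixed. The positive constants $c,C$ may depend on $a_0$ but on nothing else, and $\asymp$ denotes equality up to such constants.

In our example, two types alternately fall to frequency about $\varepsilon^2$ and then sweep through the population. Each sweep adds a sampling variance of order $1/(N\varepsilon^2)$. A third type is kept at about the square root of the smaller frequency. This lets the population remember about $1/\varepsilon$ sweeps.

Choose $\zeta\in(1,2]$ and $\Gamma\ge10$ with $\zeta^4(1+4/\Gamma)\le a_0$, and let $\varepsilon\le1/\Gamma$. On $E=\{0,1,2,3\}$, we use a mutation kernel of Kingman's type [11]:

$$K(x,\cdot)=(1-\varepsilon)\delta_x+\varepsilon\lambda,\qquad \lambda=(1-3\varepsilon,\varepsilon,\varepsilon,\varepsilon).$$

It satisfies (B), since $\lambda(x)\ge\varepsilon$ for every $x$.

Let $L\ge1$ be the largest integer with $\zeta^{-2L}\ge\Gamma\varepsilon^2$, so that $\zeta^{-L}\asymp\varepsilon$. Let $(t_p)_{p\in\mathbb Z}$ be the sequence of period $4L$ and increments $\pm1$ with $t_0=0$, $t_L=L$ and $t_{3L}=-L$. Writing $t^{\pm}$ for the positive and negative parts of $t$, put

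$$\omega_p=\big(\Gamma\varepsilon,\ \zeta^{-2t_p^+},\ \zeta^{-2t_p^-},\ \zeta^{-|t_p|}\big).$$

The total mass of $\omega_p$ lies in $[1,4]$. Let $\rho_p$ be its normalization, and define

$$\pi_p=\rho_{p-1}K,\qquad g_{p+1}=\rho_p/\pi_p\qquad(p\ge0).$$

Then $\psi_{p+1}(\pi_p)=\rho_p$, so $(\pi_p)$ solves (1). Since $\varepsilon\lambda\le\omega_p/\Gamma\le4\rho_p/\Gamma$,

$$(1-\varepsilon)\rho_p\le\pi_{p+1}\le(1+4/\Gamma)\rho_p .\tag{15}$$

Also $\zeta^{-4}\le\rho_{p+1}/\rho_p\le\zeta^4$. It follows that $1/a_0\le g_p\le a_0$ and $\pi_p\asymp\omega_p$.

**LEMMA 4.2.** – *There is $\tau>0$, depending only on $a_0$, with the following property. Let $\varepsilon\le\min(\tau,1/\Gamma)$, $k=\lfloor\tau/\varepsilon\rfloor$, $n=4Lk$, $\varphi=1$ and $f=1_{\{3\}}$. Then $\pi_nf\ge c$. Moreover, at each of the $k$ times $p=L+4Li$, $0\le i<k$,*

$$\frac{G_p(1)}{\pi_p(G_p)}\ge c\,\varepsilon^{-2},\qquad F_p(1)\le\frac12\pi_nf .$$

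*Proof.* – Since $t_n=0$, we have $\pi_n(y)\ge c$ for $y=1,2,3$. Let $(X_0,\dots,X_n)$ have the law

$$\mathbb P(x_0,\dots,x_n)=\pi_0(x_0)\prod_{p<n}g_{p+1}(x_p)K(x_p,x_{p+1})=\pi_n(x_n)\prod_{p<n}\frac{\rho_p(x_p)K(x_p,x_{p+1})}{\pi_{p+1}(x_{p+1})}.$$

The first expression shows that

$$\mathbb P(X_p=x)=\frac{\pi_p(x)G_p(x)}{\pi_p(G_p)},\qquad F_p(x)=\mathbb P(X_n=3\mid X_p=x).\tag{16}$$

The second is the usual backward representation [3]. It shows that the path can be generated backwards from $X_n\sim\pi_n$ as follows. Given $X_{p+1}=y$, the state $X_p$ is drawn from $\rho_p$ with probability

$$J_p(y)=\varepsilon\lambda(y)/\pi_{p+1}(y),$$

and equals $y$ otherwise. By (15), $J_p\le1/2$, and $J_p(y)\asymp\varepsilon^2/\omega_p(y)$ for $y=1,2,3$.

*The backward chain rarely leaves $\{1,2\}$ or $\{3\}$.* At step $p$, it leaves $\{3\}$ with probability at most $J_p(3)\le C\varepsilon^2\zeta^{|t_p|}$. It leaves $\{1,2\}$ with probability at most

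$$\max\big(J_p(1),J_p(2)\big)\,\rho_p(\{0,3\})\le C\varepsilon^2\zeta^{2|t_p|}\,\zeta^{-|t_p|}=C\varepsilon^2\zeta^{|t_p|}.$$

Over one period, these bounds sum to at most $C\varepsilon^2\zeta^L\le C\varepsilon$. Thus a chain started in either set stays in it down to time $0$ with probability at least $1-C\tau$.

*The chain visits state $1$ when this state is rarest.* Let $p=L+4Li$ and $p'=p+2L<n$. As $t_{p'}=-L$, we have $J_{p'}(2)\ge c$ and $\rho_{p'}(1)\ge1/4$. Together with $J_{p'}(1)\le1/2$, this gives

$$\mathbb P(X_{p'}=1\mid X_{p'+1}=y)\ge c\qquad\text{for }y=1,2.$$

Furthermore,

$$\sum_{p\le j<p'}J_j(1)\le C\varepsilon^2\big(L+\zeta^{2L}\big)\le C .$$

As every term is at most $1/2$, the chain stays at $1$ from time $p'$ down to time $p$ with probability at least $c$.

For $\tau$ small enough, we conclude that

$$\mathbb P(X_p=1)\ge c,\qquad \mathbb P(X_p=1,\ X_n=3)\le C\tau,$$

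with constants independent of $\tau$. Since $\pi_p(1)\asymp\varepsilon^2$, (16) gives the first estimate. It also gives $F_p(1)\le C\tau$, and the second estimate follows on decreasing $\tau$. $\square$

### 4.3. Proof of Theorem 1.2

The upper bound follows from Theorem 1.1. For the lower bound, put $\varepsilon_0=\min(\tau,1/\Gamma)$ and $\theta=a^2\varepsilon^{-3}/N$.

*The model.* To obtain the dependence on $a$, we add an independent coordinate to the model of Section 4.2. Let $\alpha=a/a_0\ge1$. On $\{0,1\}$, let $\varpi$ be the probability measure with $\varpi(1)=\alpha^{-2}$, and set $\chi(1)=\alpha$, $\chi(0)=1/\alpha$. Then $\chi(1)/\varpi(\chi)\ge\alpha^2/2$.

On $E\times\{0,1\}$, take

$$\bar\pi_0=\pi_0\otimes\varpi,\qquad \bar K\big((x,e),\cdot\big)=K(x,\cdot)\otimes\varpi,\qquad \bar g_p(x,e)=g_p(x)\chi(e).$$

This model satisfies (B) and (G), and its flow is $\bar\pi_p=\pi_p\otimes\varpi$. Take $n$ and $f$ as in Lemma 4.2, with $f$ depending on $x$ only. For $p<n$, the function $\bar G_p(x,e)$ is proportional to $G_p(x)\chi(e)$, and $\bar F_p(x,e)=F_p(x)$. Below, $\pi_n^N$, $\nu_p$, $z_p$ and $\Sigma_p$ refer to the particle system of this enlarged model.

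*Small $\theta$.* Let $p$ be one of the $k$ times of Lemma 4.2. By Proposition 3.2 and Corollary 3.4, there is $\theta_0>0$, depending only on $a_0$, such that for $\theta\le\theta_0$ the event

$$\Big\{z_p\ge\tfrac34\pi_nf,\quad \nu_p(\bar G_p)\le2\bar\pi_p(\bar G_p)\Big\}$$

has probability at least $1/2$. On this event, Lemma 4.2 gives

$$\frac{\bar G_p(1,1)}{\nu_p(\bar G_p)}\ge c\,\alpha^2\varepsilon^{-2},\qquad z_p-\bar F_p(1,1)\ge\tfrac14\pi_nf\ge c .$$

By the form of the mutation kernel, $\nu_p(\{(1,1)\})\ge\varepsilon^2\alpha^{-2}$ always. Keeping only this state in $\Sigma_p$, we obtain

$$E\Sigma_p\ge c\,a^2\varepsilon^{-2}/N .$$

There are $k\ge\tau/(2\varepsilon)$ such times, so $\sum_pE\Sigma_p\ge c\theta$.

Let $\Delta=\pi_n^Nf-\bar\pi_nf$. After decreasing $\theta_0$, Lemma 4.1 gives $E\Delta^2\ge c\theta$. Theorem 1.1 gives $E\Delta^4\le C\theta^2$. By Hölder's inequality,

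$$E|\Delta|\ge\frac{(E\Delta^2)^{3/2}}{(E\Delta^4)^{1/2}}\ge c\sqrt\theta\qquad\text{whenever }\theta\le\theta_0.\tag{17}$$

*Large $\theta$.* Let $\theta>\theta_0$. The class of models satisfying (B) and (G) grows as $\varepsilon$ decreases or $a$ increases.

If $N\ge a_0^2\varepsilon_0^{-3}/\theta_0$, then by continuity there are $\varepsilon'\in[\varepsilon,\varepsilon_0]$ and $a'\in[a_0,a]$ with $a'^2\varepsilon'^{-3}/N=\theta_0$. Applying (17) to these parameters gives $\mathrm{Err}(\varepsilon,a,N)\ge c\sqrt{\theta_0}$.

Otherwise, $N$ is bounded in terms of $a_0$. Take two states, $g_p=1$, and $K(x,\cdot)=\pi_0$ uniform. The mean error at time $0$ on the indicator of one state is then bounded below by a positive constant depending only on $a_0$. $\square$

## References

[1] Azar M.G., Munos R., Kappen H.J., Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model, Machine Learning 91 (2013) 325–349.

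[2] Del Moral P., Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications, Springer, New York, 2004.

[3] Del Moral P., Doucet A., Singh S.S., A backward particle interpretation of Feynman–Kac formulae, ESAIM Math. Model. Numer. Anal. 44 (2010) 947–975.

[4] Del Moral P., Gerber M., Jasra A., A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models, arXiv:2612.36283, 2026.

[5] Del Moral P., Guionnet A., On the stability of interacting processes with applications to filtering and genetic algorithms, Ann. Inst. H. Poincaré Probab. Statist. 37 (2001) 155–194.

[6] Del Moral P., Miclo L., Branching and interacting particle systems approximations of Feynman–Kac formulae with applications to non-linear filtering, in: Séminaire de Probabilités XXXIV, Lecture Notes in Math., Vol. 1729, Springer, 2000, pp. 1–145.

[7] Del Moral P., Rio E., Concentration inequalities for mean field particle models, Ann. Appl. Probab. 21 (2011) 1017–1052.

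[9] Douc R., Moulines E., Olsson J., Long-term stability of sequential Monte Carlo methods under verifiable conditions, Ann. Appl. Probab. 24 (2014) 1767–1802.

[10] Journel L., Rousset M., The particle approximation of quasi-stationary distributions: concentration bounds in the uniform case, arXiv:2412.15820, 2024.

[11] Kingman J.F.C., A simple model for the balance between selection and mutation, J. Appl. Probab. 15 (1978) 1–12.

[12] Le Gland F., Oudjane N., Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters, Ann. Appl. Probab. 14 (2004) 144–187.

[14] van Handel R., Uniform time average consistency of Monte Carlo particle filters, Stochastic Process. Appl. 119 (2009) 3835–3861.

[15] Whiteley N., Stability properties of some particle filters, Ann. Appl. Probab. 23 (2013) 2500–2537.
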